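# The Price of Low Regret in Every Task Is the Eluder Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Bandit algorithms are often deployed over a sequence of tasks that share an outcome model but differ in policy class and reward mapping. Two guarantees are then natural: small **local regret** within each task, and small **global regret** over the whole sequence. Earlier work found a conflict between them when later tasks must use a fixed policy, and suggested a connection with the eluder dimension.

We show that no algorithm escapes this conflict, even when every task is adaptive and announced in advance. We characterize it for every function class $\mathcal F$, up to factors polynomial in the number of actions, $\log|\mathcal F|$ and $\log T$. If the eluder dimension is $d$, then guaranteeing regret $n^\alpha$ in each task of length $n$ makes the optimal global regret of order $\sqrt T+d^\alpha T^{1-\alpha}$. For a single ReLU unit, any sublinear local guarantee forces linear global regret over an exponentially long horizon. When task boundaries are hidden, the best square-root guarantee that holds on all intervals is of order $d^{1/4}\sqrt n$.

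## 1 Introduction

Regret adds up over time, so a natural way to run a sequence of bandit deployments is to keep the regret of each one small. In health applications there is also an ethical reason to do so. The participants of one trial should not bear large losses because the algorithm trusts a model fitted to earlier trials. This paper determines what such a guarantee costs.

Consider tasks whose lengths $n_1,n_2,\dots$ add up to $T$. They share an unknown outcome model from a known class $\mathcal F$, and each offers at most $K$ actions per context. The agent learns adaptively throughout and keeps all its data. It has two goals.

1. **Local regret:** keep the regret of every task $i$ below $r(n_i)$, for a prescribed function $r$.
2. **Global regret:** minimize the regret over all $T$ steps.

Either goal alone is well understood. SquareCB (Foster and Rakhlin, 2020) has global regret

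$$O\big(\sqrt{KT\log|\mathcal F|}\big),\tag{1}$$

and restarting it in every task gives local regret $O(\sqrt{Kn_i\log|\mathcal F|})$. The bounds for optimistic algorithms have the eluder dimension $d$ in place of $K$ (Russo and Van Roy, 2013). This dimension can be exponentially larger than $\log|\mathcal F|$, and (1) shows that global regret alone need not depend on it.

**Tension between tasks.** Xu, Zhang and Murphy (2024) showed that minimizing regret in one task can harm a fixed policy deployed in the next. Jiang et al. (2026) give sharp rates for such a commitment problem with $K$ arms. For long sequences of nonlinear tasks, Xu et al. argue informally that the eluder dimension governs the tension. They prove that UCB fails on one ReLU example and leave open a lower bound in terms of this dimension.

Eluder-type lower bounds are known for gap-dependent regret (Foster et al., 2020) and variance-dependent regret (Jia et al., 2024). Joseph et al. (2016) found an exponential cost for a per-step fairness constraint. Our constraint asks only for an ordinary worst-case regret bound in each task.

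**Main contribution.** We define an explicit quantity $\Phi_r(T)$ from $r$ and the eluder dimension. For every class, the local guarantee $r$ forces global regret of order $\Phi_r(T)$ (Theorem 1), and one algorithm attains order $\sqrt T+\Phi_r(T)$ (Theorem 2). If the dimension is about $d$ at all scales and $T$ is large, this gives

$$\text{local regret }\tilde O(n^\alpha)\quad\Longrightarrow\quad\text{optimal global regret }\tilde\Theta\big(\sqrt T+d^\alpha T^{1-\alpha}\big),\qquad \tfrac12\le\alpha<1 .$$

The same quantity decides which guarantees can hold on all intervals at once (Theorem 3). We also remove the factor $\log|\mathcal F|$ for symmetric convex classes (Theorem 4) and extend the square-root upper bounds to reinforcement learning (Theorem 5).

The fixed-policy setting punishes too little exploration, whereas here the local guarantee causes too much. *To protect every task, an algorithm must recheck its model wherever the model could be wrong, and the eluder dimension counts these checks.*

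## 2 Problem Setup

**Notation.** Let $[T]=\{1,\dots,T\}$, $L=\lceil\log_2T\rceil$ and $\mathcal E=\{2^{-1},2^{-2},\dots\}$, and assume $T,K\ge2$. Norms are Euclidean. The symbols $\tilde O$ and $\tilde\Theta$ hide factors polynomial in $K$, $\log|\mathcal F|$ and $\log T$.

**Sequential contextual bandit tasks.** Write $z=(x,a)$ for a context-action pair. The class $\mathcal F$ consists of maps $z\mapsto f(z)\in\mathbb R^m$ with $\|f(z)\|\le1/2$. Playing $z$ produces an outcome $Y\sim N(f^\star(z),I_m)$, where $f^\star\in\mathcal F$ is unknown and is the same in all tasks. There is a control action $a_0$ with $f(x,a_0)=0$ for all $f$ and $x$.

A task is revealed when it starts, and consists of:

- a length $n$ and a finitely supported context distribution $P_X$;
- a finite policy class $\Pi$ whose policies together use at most $K$ actions at each context;
- a reward mapping $\langle v,Y\rangle+b(z)$, with $\|v\|\le1$ and $|b|\le1/2$.

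The occupancy measure of a policy is $\mu_\pi(x,a)=P_X(x)\pi(a\mid x)$. In the task containing step $t$, its mean reward under $f$ is
$$R_t(f,\pi)=\mathbb E_{z\sim\mu_\pi}[\langle v,f(z)\rangle+b(z)].$$
Both definitions extend linearly to mixtures of policies. At step $t$ the agent picks a mixture $q_t$ over $\Pi$ and observes $Z_t\sim\mu_{q_t}$ together with its outcome $Y_t$.

**Definition 1 (Local and global regret).** For $I\subseteq[T]$, let
$$\mathrm{CR}(I)=\sum_{t\in I}\Big[\max_{\pi\in\Pi}R_t(f^\star,\pi)-R_t(f^\star,q_t)\Big].$$
Each summand lies in $[0,2]$. If task $i$ occupies the interval $I_i$, its local regret is $\mathrm{CR}(I_i)$. The global regret is $\mathrm{CR}([T])$.

**Definition 2 (Constrained minimax regret).** A *profile* is a nondecreasing function $r:\mathbb N\to(0,\infty)$. An algorithm is *$r$-local* if $\mathbb E[\mathrm{CR}(I_i)]\le r(n_i)$ for every task sequence of total length $T$, every $f^\star$ and every $i$. Let $G(r,T)$ be the infimum, over $r$-local algorithms, of the worst-case expected global regret.

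**Remark 1.** In Theorems 2 and 3, a human may choose each task after seeing all earlier data. The tuple $(P_X,\Pi,v,b)$ may even change within a task. Taking $P_X$ to be the point mass at the observed context therefore covers adversarial contexts.

## 3 Minimax Lower Bound

We measure the eluder dimension one scale at a time.

**Definition 3 (Eluder dimension at scale $\epsilon$).** Let $d(\epsilon)$ be the supremum of all $D$ for which there are $f_0,\dots,f_D\in\mathcal F$ and $z_1,\dots,z_D$ such that, for every $i\in[D]$,
$$\epsilon<\|f_i(z_i)-f_0(z_i)\|\le2\epsilon,\qquad\sum_{j<i}\|f_i(z_j)-f_0(z_j)\|^2\le\epsilon^2 .$$

This is at most the dimension of Russo and Van Roy. Dropping the upper limit $2\epsilon$ gives the centered version used by Foster et al. (2020), which for $\epsilon\in\mathcal E$ is at most $\sum_{h\in\mathcal E,\,h\ge\epsilon}d(h)$.

**Definition 4 (Price of a profile).** Let $n_r(\epsilon)=\min\{n:r(n)\le\epsilon n\}$, with $\min\emptyset=\infty$, and set
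$$\Phi_r(T)=\max_{\epsilon\in\mathcal E}\ \frac1\epsilon\min\Big\{d(\epsilon),\Big\lfloor\frac T{n_r(\epsilon)}\Big\rfloor\Big\}.$$

**Theorem 1.** *For every $\mathcal F$, $r$ and $T$, there are $f_0\in\mathcal F$ and a fixed task sequence of total length $T$, with at most two actions per task, such that the following holds. Suppose that an algorithm, which may know the sequence in advance, has $\mathbb E_f[\mathrm{CR}(I_i)]\le r(n_i)/16$ for all $f\in\mathcal F$ and all $i$. Then*
$$\mathbb E_{f_0}[\mathrm{CR}([T])]\ge\Phi_r(T)/12 .$$

To evaluate the bound, put $\bar d=\max\{1,d(2^{-1}),\dots,d(2^{-L})\}$. For an integer $d\ge1$, say that $\mathcal F$ has *dimension at least $d$ at all scales* if $d(\epsilon)\ge d$ for every $\epsilon\in\mathcal E\cap[1/T,1/4]$.

**Proposition 1.** *Let $r(n)=Cn^\alpha$ with $C\ge1$ and $\alpha\in[1/2,1)$. Then $\Phi_r(n)\le\bar d^{\,\alpha}n^{1-\alpha}/C$ for all $n\le T$. If $\mathcal F$ has dimension at least $d$ at all scales and $T\ge2d(4C)^{1/(1-\alpha)}$, then $\Phi_r(T)\ge d^\alpha T^{1-\alpha}/(3C)$.*

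**Discussion.** Each task in the hard sequence is a two-armed bandit, so an agent that discards its past data has local regret $O(\sqrt n)$. Any agent that keeps this guarantee has global regret $\Omega(\sqrt{dT})$ for large $T$, however it reuses its data. The factor $\sqrt d$ familiar from optimistic algorithms is therefore unavoidable for all such agents.

### 3.1 Lower bound construction

Task $i$ offers $z_i$ and the control action. The reward of the control is placed halfway between the rewards that $f_0$ and $f_i$ assign to $z_i$. In a task of length $n_r(\epsilon)$, the agent cannot afford to overlook $f_i$. It must collect enough data to exclude $f_i$, which costs about $1/\epsilon$ under $f_0$.

This block construction follows Daniely et al. (2015), Foster and Rakhlin (2020, Theorem 4) and Foster et al. (2020, Theorem 2.9). The trade-off within one block is that of Lattimore (2015). One difficulty is that heavy sampling of an early $z_j$ might exclude many later alternatives. We prevent this by deleting at most half of the blocks.

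**Case of a ReLU unit.** Take a single context, actions on the unit sphere of $\mathbb R^k$ together with $a_0$, and $f_\theta(a)=(\langle\theta,a\rangle-\frac12)_+$ for $\|\theta\|\le1$. For a universal $c>0$, there are at least $e^{ck}$ unit vectors $a_i$ with pairwise inner products at most $1/2$. The choices $\theta_0=0$ and $\theta_i=(\frac12+2\epsilon)a_i$ show that $d(\epsilon)\ge e^{ck}$ for all $\epsilon\le1/4$. The resulting tasks share one reward mapping, so only the policy class changes. Applying Theorem 1 to $16r$ at scale $1/4$ gives the following.

**Corollary 1.** *For this class, let $r(n)=o(n)$ and $n_0=n_{16r}(1/4)$. Then $G(r,T)\ge T/(6n_0)$ whenever $n_0\le T\le n_0e^{ck}$.*

Without a local guarantee, global regret $O(\sqrt{KkT}\log T)$ is attainable for this class. This follows from Theorem 2 and Remark 2 below with any admissible profile satisfying $r(n)\ge n$.

## 4 Optimal Level of Exploration

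We now match the lower bound. Let $\mathcal F$ be finite, and set $\delta=1/(8T^2)$ and $\beta=16\log(|\mathcal F|/\delta)$. The algorithm uses a covering design of the kind introduced by Dudík et al. (2011).

**Lemma 1.** *For every nonempty $S\subseteq\Pi$ there is a mixture $\nu$ over $S$ such that $(\mathbb E_{\mu_\pi}g)^2\le K\,\mathbb E_{\mu_\nu}g^2$ for all $\pi\in S$ and all real functions $g$.*

**Algorithm.** Given exploration rates $p_t(\epsilon)$ with $\sum_{\epsilon\in\mathcal E}p_t(\epsilon)\le1$, step $t$ proceeds as follows.

1. Form probability weights $w_t(f)\propto\exp(-\frac14\sum_{s<t}\|Y_s-f(Z_s)\|^2)$ and the confidence set $\mathcal F_t=\{f:w_t(f)\ge\delta/|\mathcal F|\}$.
2. Let $\hat f_t(z)$ be the projection of $\sum_fw_t(f)f(z)$ onto the convex hull of $\{f(z):f\in\mathcal F_t\}$. Let $\omega_t(z)$ be the diameter of this hull.
3. Compute the estimated gaps $\hat g_t(\pi)=\max_{\pi'}R_t(\hat f_t,\pi')-R_t(\hat f_t,\pi)$ and the candidate sets
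$$S_t(\epsilon)=\{\pi\in\Pi:\ \hat g_t(\pi)\le2\epsilon,\ \ \mathbb E_{\mu_\pi}\omega_t>\epsilon\}.$$
4. Form $q_t$ by giving weight $p_t(\epsilon)$ to the design $\nu_{t,\epsilon}$ of Lemma 1 for each nonempty $S_t(\epsilon)$. Give the remaining weight to a policy with $\hat g_t=0$.

In a task of length $n$, we add a local rate and a global rate:

$$p_t=\lambda_{r(n),n}+\lambda_{\rho_0,T},\qquad\lambda_{\rho,n}(\epsilon)=\frac{K\beta}{\rho\,\epsilon}\,\mathbf 1\{\epsilon\ge4\rho/n\},\qquad\rho_0=\sqrt{LK\beta T}.\tag{2}$$

These rates are a dyadic form of inverse gap weighting (Abe and Long, 1999), which Foster et al. (2020) combined with confidence sets. The width condition in $S_t(\epsilon)$ switches off each scale separately once the data have settled it.

**Theorem 2.** *Suppose that $r(n)\ge\sqrt{LK\beta n}$ for all $n$. With probability at least $1-1/(2T)$, the algorithm with rates (2) satisfies*
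$$\mathrm{CR}(I_i)\le14\,r(n_i)\ \text{ for all }i,\qquad\mathrm{CR}([T])\le12\sqrt{LK\beta T}+40K\beta L^2\,\Phi_r(T).$$

The failure event adds at most 1 to each expected regret. Together with Theorem 1, this gives the characterization

$$G(r/16,T)\ge\frac{\Phi_r(T)}{12},\qquad G(15r,T)\le13\sqrt{LK\beta T}+40K\beta L^2\,\Phi_r(T).$$

**Remark 2.** If $\mathcal F$ is infinite, run the algorithm on a sup-norm $T^{-2}$-net $\mathcal F'\subseteq\mathcal F$. By Pinsker's inequality, replacing $f^\star$ by its nearest net point changes the law of the interaction by at most $T^{-3/2}/2$ in total variation. It changes each step's regret by at most $2T^{-2}$. The expected bounds therefore hold with $|\mathcal F'|$ in place of $|\mathcal F|$, up to an additive 2.

Suppose that the dimension is about $d$ at all scales and $r(n)=C\sqrt n$. The usual two-point argument shows that regret $\sqrt T$ is unavoidable. Omitting factors of $K$, $\beta$ and $L$, the local guarantee adds to this in three regimes.

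1. **Regime 1: $C^2\lesssim T\lesssim C^2d$.** Every task may need a fresh check. The price is $T/C^2$, which is linear in $T$.
2. **Regime 2: $T\gtrsim C^2d$ and $C\lesssim\sqrt d$.** The price is $\sqrt{dT}/C$, so the local and global constants have product $\sqrt d$.
3. **Regime 3: $T\gtrsim C^2d$ and $C\gtrsim\sqrt d$.** The price is absorbed by the term $\sqrt T$.

## 5 Study on Hidden Task Boundaries

The agent may not know which steps will later be judged together, since a cohort or subgroup can be defined after a study ends. We therefore ask for a guarantee on every set of steps. Daniely et al. (2015) showed that such guarantees are impossible for bandits with adversarial rewards. With a fixed outcome model, the answer is again given by $\Phi_r$.

Define

$$\kappa_n(\epsilon)=\frac{K\beta}{\epsilon\,r(n_r(\epsilon/4))}\ \text{ if }n_r(\epsilon/4)\le n,\qquad\kappa_n(\epsilon)=0\ \text{ otherwise}.\tag{3}$$

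The rates $p_t=\kappa_T$ do not use the task lengths.

**Theorem 3.** *(a) If some algorithm has $\mathbb E[\mathrm{CR}(I)]\le r(|I|)/16$ for all task sequences, all $f^\star$ and all intervals $I\subseteq[T]$, then $r(n)\ge\Phi_r(n)$ for all $n\le T$.*

*(b) Let $\mathcal F$ be finite and $r(n)\ge\sqrt{LK\beta n}$ for all $n$. With probability at least $1-1/(2T)$, the algorithm with $p_t=\kappa_T$ satisfies*
$$\mathrm{CR}(I)\le12\,r(|I|)+40K\beta L^2\,\Phi_r(|I|)\quad\text{simultaneously for all subsets }I\subseteq[T].$$

Up to these factors, a profile above the square-root rate is thus achievable exactly when $r\ge\Phi_r$. Balancing $C\sqrt n$ against $\sqrt{dn}/C$ gives a fourth root.

**Corollary 2.** *For every finite class there is an algorithm that, with probability at least $1-1/(2T)$, has*
$$\mathrm{CR}(I)\le52L\sqrt{K\beta}\ \bar d^{\,1/4}\sqrt{|I|}\quad\text{for all }I\subseteq[T].$$
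*Conversely, suppose that $\mathcal F$ has dimension at least $d$ at all scales and $T\ge15d^{3/2}$. Then any guarantee $\mathbb E[\mathrm{CR}(I)]\le C\sqrt{|I|}$ on all intervals, with $C\ge1$, requires $C\ge d^{1/4}/24$.*

Take $I$ to be the set of steps with regret above $\epsilon$. The corollary shows that there are $\tilde O(\sqrt{\bar d}/\epsilon^2)$ such steps, for all $\epsilon$ at once. This is a finite-horizon Uniform-PAC bound (Dann et al., 2017). The bound of Wu et al. (2023) is linear in the eluder dimension. Theirs allows arbitrary action sets and an infinite horizon, and counts suboptimal actions, whereas ours counts suboptimal randomized policies.

## 6 Extending to Nonparametric Classes and Reinforcement Learning

**Symmetric convex classes.** For norm balls, such as those of kernel spaces, the metric entropy can grow polynomially in $T$. A different algorithm avoids it altogether. Call a task *context-free* if it has one context and its policies are single actions. Let $G^\circ(r,T)$ be the analogue of $G(r,T)$ for fixed sequences of such tasks, and let $G^\circ(T)$ be their minimax global regret with no local constraint.

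**Theorem 4.** *Let $\mathcal F$ be any convex class with $\mathcal F=-\mathcal F$. Put $\tau=2\log(4KLT^2)$ and suppose that $r(n)\ge\sqrt{3K\tau n}$ for all $n$. Then*
$$G^\circ(r/16,T)\ge\max\{G^\circ(T),\Phi_r(T)/12\},\qquad G^\circ(39r,T)\le G^\circ(T)+32K\tau L\,\Phi_r(T)+2 .$$

For example, if $d(\epsilon)\asymp\epsilon^{-s}$ and $r(n)$ is $n^\alpha$ up to logarithms, the price of the local guarantee is $T^{(1+s)(1-\alpha)/(1+s(1-\alpha))}$, up to factors of $K$ and $\log T$.

**General decision making.** Now let each model $f$ assign an arbitrary outcome distribution $f(z)$ to each decision $z$. For instance, $z$ may be a policy in one of many Markov decision processes, with the trajectory as its outcome. A task specifies a finite set of decisions and any reward mapping into $[0,1]$. In Definition 3, use the Hellinger distance $H$, where $H^2(P,Q)=1-\int\sqrt{dP\,dQ}$.

We replace the limit on actions by a bound on the decision-estimation coefficient of Foster et al. (2021). For every task, every mixture $\hat f$ of models and every $\eta>0$, assume that some distribution $\nu$ over the task's decisions satisfies

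$$\max_zR_t(f,z)-R_t(f,\nu)\le\eta+\frac K\eta\,\mathbb E_{z\sim\nu}H^2(f(z),\hat f(z))\quad\text{for all }f\in\mathcal F.\tag{4}$$

Bounds of this form are known for linear bandits and tabular reinforcement learning (Foster et al., 2021, 2023).

**Theorem 5.** *Let $\mathcal F$ be finite, assume (4), and let $C\ge\sqrt{32LK\beta}$. Each of the following is attainable with probability at least $1-1/(2T)$.*

*(a) With known task lengths, $\mathrm{CR}(I_i)=O(C\sqrt{n_i})$ for all $i$ and $\mathrm{CR}([T])=O\big(\sqrt{LK\beta T}+K\beta L\sqrt{\bar dT}/C\big)$.*

*(b) With hidden boundaries, $\mathrm{CR}(I)=O\big((C+K\beta L\sqrt{\bar d}/C)\sqrt{|I|}\big)$ for all $I\subseteq[T]$.*

## 7 Discussion

The conflict between local and global regret does not require a fixed deployment, a shifting outcome model or ignorance of future tasks. It arises when the model class can hide a new exception in each of many successive tasks. The eluder dimension counts these exceptions, and $\Phi_r$ converts the count into regret. The rates (2) and (3) specify how much exploration a given level of protection needs.

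**Limitations.** For general classes, the upper and lower bounds differ by a factor of order $K\beta L^2$, so they are most informative when the eluder dimension is much larger than $\log|\mathcal F|$. The lower bound uses Gaussian outcomes, a control action and, for general classes, freedom to change the reward mapping. We claim no class-by-class converse to Theorem 5. We also do not address computational efficiency.

## References

- Abe, N. and Long, P. (1999). Associative reinforcement learning using linear probabilistic concepts. *ICML*.
- Auer, P. (2002). Using confidence bounds for exploitation-exploration trade-offs. *JMLR*.
- Daniely, A., Gonen, A. and Shalev-Shwartz, S. (2015). Strongly adaptive online learning. *ICML*.
- Dann, C., Lattimore, T. and Brunskill, E. (2017). Unifying PAC and regret: Uniform PAC bounds for episodic reinforcement learning. *NeurIPS*.
- Donoho, D. (1994). Statistical estimation and optimal recovery. *Annals of Statistics*.
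- Dudík, M., Hsu, D., Kale, S., Karampatziakis, N., Langford, J., Reyzin, L. and Zhang, T. (2011). Efficient optimal learning for contextual bandits. *UAI*.
- Foster, D., Golowich, N. and Han, Y. (2023). Tight guarantees for interactive decision making with the decision-estimation coefficient. arXiv:2301.08215.
- Foster, D., Kakade, S., Qian, J. and Rakhlin, A. (2021). The statistical complexity of interactive decision making. arXiv:2112.13487.
- Foster, D. and Rakhlin, A. (2020). Beyond UCB: Optimal and efficient contextual bandits with regression oracles. arXiv:2002.04926.
- Foster, D., Rakhlin, A., Simchi-Levi, D. and Xu, Y. (2020). Instance-dependent complexity of contextual bandits and reinforcement learning: A disagreement-based perspective. arXiv:2010.03104.
- Jia, Z., Qian, J., Rakhlin, A. and Wei, C.-Y. (2024). How does variance shape the regret in contextual bandits? arXiv:2410.12713.
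- Jiang, P., Tang, W. and Zhang, R. (2026). Experimentation and commitment under reward shifts. arXiv:2607.23432.
- Joseph, M., Kearns, M., Morgenstern, J. and Roth, A. (2016). Fairness in learning: Classic and contextual bandits. *NeurIPS*.
- Lattimore, T. (2015). The Pareto regret frontier for bandits. *NeurIPS*.
- Russo, D. and Van Roy, B. (2013). Eluder dimension and the sample complexity of optimistic exploration. *NeurIPS*.
- Wu, Y., He, J. and Gu, Q. (2023). Uniform-PAC guarantees for model-based RL with bounded eluder dimension. arXiv:2305.08350.
- Xu, Z., Zhang, K. and Murphy, S. (2024). The fallacy of minimizing cumulative regret in the sequential task setting. arXiv:2403.10946.

## A Proofs of Theorem 1 and Proposition 1

*Proof of Theorem 1.* Assume that $\Phi_r(T)>0$ and let $\epsilon$ attain the maximum. Put $n=n_r(\epsilon)$ and $D=\min\{d(\epsilon),\lfloor T/n\rfloor\}$. Take $f_0,\dots,f_D$ and $z_i=(x_i,a_i)$ as in Definition 3.

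For $j<i$, let $c_{ij}=\|f_i(z_j)-f_0(z_j)\|^2/\epsilon^2$. Each row of this array sums to at most 1, so its total is at most $D$. Hence the set $J=\{j\in[D]:\sum_{i>j}c_{ij}\le2\}$ has at least $D/2$ elements.

For each $i\in J$, in increasing order, create a task of length $n$ with context $x_i$ and actions $a_i,a_0$. Let $v_i$ be the unit vector along $f_i(z_i)-f_0(z_i)$, and set
$$b(z_i)=0,\qquad b(x_i,a_0)=\tfrac12\langle v_i,f_0(z_i)+f_i(z_i)\rangle .$$
Fill any remaining steps with a task that allows only $a_0$.

In task $i$, the action $a_i$ has gap greater than $\epsilon/2$ under $f_0$, and $a_0$ has gap greater than $\epsilon/2$ under $f_i$. Let $N_i$ count the plays of $a_i$ in this task, and let $\bar N_i=\mathbb E_{f_0}N_i$. Since $r(n)\le\epsilon n$, the local guarantee gives
$$\bar N_i\le n/8,\qquad\mathbb E_{f_i}N_i\ge7n/8 .$$

The laws under $f_0$ and $f_i$ of the history through task $i$ therefore have total variation distance at least $3/4$. By Pinsker's inequality their KL divergence is at least 1. The control action carries no information, so the chain rule gives
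$$1\le\frac12\sum_{j\in J,\,j\le i}\bar N_j\|f_i(z_j)-f_0(z_j)\|^2\le\frac{\epsilon^2}2\Big(4\bar N_i+\sum_{j\in J,\,j<i}c_{ij}\bar N_j\Big).$$
Summing over $i\in J$ and using the definition of $J$ yields $|J|\le3\epsilon^2\sum_{j\in J}\bar N_j$. Consequently
$$\mathbb E_{f_0}[\mathrm{CR}([T])]\ge\frac\epsilon2\sum_{j\in J}\bar N_j\ge\frac{|J|}{6\epsilon}\ge\frac{\Phi_r(T)}{12}.\qquad\square$$

*Proof of Proposition 1.* Since $r\ge1$, scales below $1/T$ contribute nothing. For the other scales, use $n_r(\epsilon)\ge(C/\epsilon)^{1/(1-\alpha)}$ and $\min\{x,y\}\le x^\alpha y^{1-\alpha}$. This gives the upper bound.

For the lower bound, let $n_0=\lfloor T/d\rfloor\ge T/(2d)$. Then $\epsilon_0=Cn_0^{\alpha-1}$ lies in $[1/T,1/4]$. Let $\epsilon$ be the smallest element of $\mathcal E$ with $\epsilon\ge\epsilon_0$. We have $d(\epsilon)\ge d$ and $n_r(\epsilon)\le n_0$, so
$$\Phi_r(T)\ge\frac d{2\epsilon_0}\ge\frac{d^\alpha T^{1-\alpha}}{3C}.\qquad\square$$

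## B Proof of Theorem 2

### B.1 Design and estimation

*Proof of Lemma 1.* Let $U$ be the finite set of pairs to which some $\mu_\pi$, $\pi\in S$, gives positive mass. Choose $\nu$ to maximize $\sum_{(x,a)\in U}P_X(x)\log\mu_\nu(x,a)$. Then $\mu_\nu>0$ on $U$, and the derivative in the direction of any $\pi\in S$ is nonpositive. Since $\mu_\pi(x,a)\le P_X(x)$,
$$\sum_U\frac{\mu_\pi^2}{\mu_\nu}\le\sum_UP_X(x)\frac{\mu_\pi}{\mu_\nu}\le\sum_UP_X(x)\le K .$$
The Cauchy–Schwarz inequality completes the proof. $\square$

Write $\chi_t(\epsilon)=\mathbf 1\{S_t(\epsilon)\ne\emptyset\}$, and define
$$e_t=\mathbb E_{\mu_{q_t}}\|\hat f_t-f^\star\|^2,\qquad u_t(z)=\max_{f\in\mathcal F_t}\|f(z)-f^\star(z)\|,\qquad U_{t,h}=\{z:h<u_t(z)\le2h\}.$$
The next lemma combines standard likelihood-ratio martingales with the counting argument of Russo and Van Roy.

**Lemma 2.** *With probability at least $1-1/(2T)$, all of the following hold:*

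1. *$f^\star\in\mathcal F_t$ for all $t$.*
2. *$\sum_{s<t}\|f(Z_s)-f^\star(Z_s)\|^2\le\beta$ for all $t$ and all $f\in\mathcal F_t$.*
3. *$\sum_te_t\le\beta$.*
4. *$\sum_t\mu_{q_t}(U_{t,h})\le5\beta d(h)/h^2$ for all $h\in\{2^{-1},\dots,2^{-L}\}$.*

*Proof.* Let $\Lambda_t(f)=w_t(f)/w_t(f^\star)$. A Gaussian integral gives

$$\mathbb E[\Lambda_{t+1}(f)\mid\text{past},Z_t]=\Lambda_t(f)\exp\big(-\|f(Z_t)-f^\star(Z_t)\|^2/8\big).\tag{5}$$

*Item 1.* The process $M_t=\sum_f\Lambda_t(f)=1/w_t(f^\star)$ is a nonnegative supermartingale with $M_1=|\mathcal F|$. By Ville's inequality, it never exceeds $|\mathcal F|/\delta$, except with probability $\delta$.

*Item 2.* By (5), Ville's inequality and a union bound, except with probability $\delta$ we have
$$\Lambda_t(f)\exp\Big(\tfrac18\sum_{s<t}\|f(Z_s)-f^\star(Z_s)\|^2\Big)\le|\mathcal F|/\delta\quad\text{for all }f,t.$$
For $f\in\mathcal F_t$ we also have $\Lambda_t(f)\ge\delta/|\mathcal F|$, and the claim follows.

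*Item 3.* Let $\bar e_t=\sum_fw_t(f)\,\mathbb E_{\mu_{q_t}}\|f-f^\star\|^2$. Since $\exp(-x/8)\le1-x/9$ on $[0,1]$, equation (5) shows that $M_t\exp(\sum_{s<t}\bar e_s/9)$ is a supermartingale. As $M_{T+1}\ge1$, we get $\sum_t\bar e_t\le9\log(|\mathcal F|/\delta)$ except with probability $\delta$. Under item 1, the projection cannot increase the distance to $f^\star(z)$. Jensen's inequality then gives $e_t\le\bar e_t$.

*Item 4.* If $d(h)=0$, every $U_{t,h}$ is empty. Otherwise let $N_h$ count the steps with $Z_t\in U_{t,h}$. We distribute these steps among $\lceil\beta/h^2\rceil$ lists. At such a step, take $f\in\mathcal F_t$ attaining $u_t(Z_t)$. By item 2, the sum of $\|f-f^\star\|^2$ over some list is at most $h^2$, and we append $Z_t$ to that list. Every list satisfies Definition 3 with $f_0=f^\star$, so $N_h\le2\beta d(h)/h^2$.

A Bernoulli variable $B$ with mean $p$ satisfies $\mathbb E\exp(p/2-B)\le1$. Applying this conditionally at each step and using Markov's inequality gives, except with probability $\delta$,
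$$\sum_t\mu_{q_t}(U_{t,h})\le2N_h+2\log(1/\delta)\le5\beta d(h)/h^2 .$$

The total failure probability is at most $(3+L)\delta\le1/(2T)$. $\square$

The rest of the analysis is deterministic on the event of Lemma 2, so it applies to all sets $I$ at once.

### B.2 Regret on a set of steps

**Lemma 3.** *Let $|I|=n$ and $\rho>0$, and suppose that $p_t\ge\lambda_{\rho,n}$ for all $t\in I$. Then*
$$\mathrm{CR}(I)\le9\rho+\sqrt{\beta n}+2\sum_{t\in I}\sum_\epsilon\epsilon\,p_t(\epsilon)\chi_t(\epsilon).$$

*Proof.* Let $\pi^\star$ be optimal at step $t$, and put $s_t=R_t(f^\star,\pi^\star)-R_t(\hat f_t,\pi^\star)$. The regret of step $t$ equals

$$[s_t-\hat g_t(\pi^\star)]+\hat g_t(q_t)+[R_t(\hat f_t,q_t)-R_t(f^\star,q_t)].\tag{6}$$

The second term is at most $2\sum_\epsilon\epsilon p_t(\epsilon)\chi_t(\epsilon)$. The third is at most $\sqrt{e_t}$, and so sums to at most $\sqrt{\beta n}$.

Suppose that the first term exceeds $8\rho/n$. Then $s_t>8\rho/n$ and
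$$\hat g_t(\pi^\star)<s_t\le\mathbb E_{\mu_{\pi^\star}}\|\hat f_t-f^\star\|\le\mathbb E_{\mu_{\pi^\star}}\omega_t\le1 .$$
Choose $\epsilon\in\mathcal E$ with $\epsilon<s_t\le2\epsilon$. Then $\epsilon\ge4\rho/n$ and $\pi^\star\in S_t(\epsilon)$. Lemma 1 gives
$$\epsilon s_t\le s_t^2\le Ke_t/p_t(\epsilon)\le\rho\,\epsilon\,e_t/\beta .$$
In all cases, therefore, the first term is at most $8\rho/n+\rho e_t/\beta$. These bounds sum to at most $9\rho$. $\square$

### B.3 The cost of exploration

**Lemma 4.** *Let $r\ge1$ and $|I|=n$. If $0\le p'_t\le\min\{p_t,\kappa_n\}$ for all $t\in I$, then*
$$\sum_{t\in I}\sum_\epsilon\epsilon\,p'_t(\epsilon)\chi_t(\epsilon)\le20K\beta L^2\,\Phi_r(n).$$

*Proof.* Consider a nonzero term $(t,\epsilon)$, and let $\mu$ be the occupancy measure of $\nu_{t,\epsilon}$. Since $n_r(\epsilon/4)\le n$ and $r\ge1$, we have $\epsilon/4\ge1/T$.

The design is supported on $S_t(\epsilon)$ and $\omega_t\le2u_t$, so $\mathbb E_\mu u_t>\epsilon/2$. Points with $u_t\le\epsilon/4$ contribute at most $\epsilon/4$ to this mean. Hence $\sum_{h\in\mathcal E,\,h\ge\epsilon/4}2h\,\mu(U_{t,h})>\epsilon/4$. This sum has at most $L$ terms, so some $h\ge\epsilon/4$ satisfies
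$$\epsilon\le8Lh\,\mu(U_{t,h}).$$
Assign the term $(t,\epsilon)$ to one such $h$, and let $A_h$ be the sum of the terms assigned to $h$. We bound $A_h$ in two ways.

First, $q_t$ gives weight at least $p'_t(\epsilon)$ to each design involved. Item 4 of Lemma 2 yields
$$A_h\le8Lh\sum_t\mu_{q_t}(U_{t,h})\le40L\beta\,d(h)/h .$$

Second, put $n'=n_r(h)$. Every term assigned to $h$ has $n'\le n_r(\epsilon/4)\le n$, and by (3) it is at most $K\beta/r(n')$. Since $r(1)\ge1>h$, we have $n'\ge2$. Minimality of $n'$ gives $r(n')\ge r(n'-1)>h(n'-1)\ge hn'/2$. There are at most $Ln$ terms, so whenever $A_h>0$,
$$A_h\le\frac{2K\beta Ln}{hn'}\le\frac{4K\beta L}h\Big\lfloor\frac n{n'}\Big\rfloor .$$

As $K\ge2$, the two bounds give $A_h\le20K\beta L\,\Phi_r(n)$. Sum over the at most $L$ values of $h$. $\square$

### B.4 Completing the proof

If $n\le T$ and $\rho\ge\sqrt{LK\beta n}$, then
$$\sum_\epsilon\lambda_{\rho,n}(\epsilon)\le\frac{K\beta n}{2\rho^2}\le\frac12,\qquad\sum_\epsilon\epsilon\,\lambda_{\rho,n}(\epsilon)\le\frac{LK\beta}\rho .$$
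In particular, the rates (2) sum to at most 1.

For a task of length $n$, apply Lemma 3 with $\rho=r(n)$:
$$\mathrm{CR}(I_i)\le9r(n)+\sqrt{\beta n}+2nLK\beta\Big(\frac1{r(n)}+\frac1{\rho_0}\Big)\le14\,r(n).$$

For the global bound, apply Lemma 3 with $I=[T]$ and $\rho=\rho_0$. Its first two terms total at most $10\rho_0$, and the global rate contributes at most $2\rho_0$. Whenever the local rate $\lambda_{r(n_i),n_i}(\epsilon)$ is nonzero, we have $n_r(\epsilon/4)\le n_i$, so this rate is at most $\kappa_T(\epsilon)$. By Lemma 4, the local rates contribute at most $40K\beta L^2\Phi_r(T)$. $\square$

## C Proofs of Theorem 3 and Corollary 2

*Proof of Theorem 3.* For (a), apply Theorem 1 to the first $n$ steps. This gives $r(n)/16\ge\Phi_r(n)/12$.

For (b), write $n'=n_r(\epsilon/4)$. When $n'\le T$ we have $\epsilon\ge4r(n')/n'$, so

$$\kappa_T(\epsilon)\le\frac{K\beta n'}{4r(n')^2}\le\frac1{4L}.\tag{7}$$

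At most $L$ rates are nonzero, so they sum to at most 1.

Let $|I|=n$. If $\epsilon\ge4r(n)/n$, then $n'\le n$. Hence $\kappa_T\ge\lambda_{r(n),n}$, and Lemma 3 applies with $\rho=r(n)$. We split its double sum into two parts. On scales with $n'\le n$ we have $\kappa_T=\kappa_n$, and Lemma 4 bounds their total by $20K\beta L^2\Phi_r(n)$. On the other scales $\epsilon\kappa_T(\epsilon)\le K\beta/r(n)$, so their total is at most $nLK\beta/r(n)\le r(n)$. Substituting both bounds into Lemma 3 proves (b). $\square$

*Proof of Corollary 2.* For the upper bound, use Theorem 3(b) with $r(n)=L\sqrt{K\beta}\,\bar d^{\,1/4}\sqrt n$, and apply Proposition 1.

For the converse, suppose that $C<d^{1/4}/24$ and take $r(n)=16C\sqrt n$. Then $T\ge15d^{3/2}\ge2d(64C)^2$. Theorem 1 and Proposition 1 give $C\sqrt T\ge\sqrt{dT}/(576C)$, a contradiction. $\square$

## D Proof of Theorem 4

The lower bound holds because the tasks of Theorem 1 are context-free. For the upper bound, we screen the arms of each task and pass the survivors to an unconstrained algorithm. The screening uses independent levels as in Auer (2002) and affine estimators as in Donoho (1994).

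**Screening.** For each $\epsilon\in\mathcal E$, keep a list $\mathcal L_\epsilon$ of pairs, shared across tasks. Write $\|f\|_\epsilon^2=\sum_{z\in\mathcal L_\epsilon}\|f(z)\|^2$. In a task of length $n$, visit the levels $\epsilon\ge r(n)/n$ in decreasing order.

At level $\epsilon$, process each surviving arm $z$ in turn. If some $f\in\mathcal F$ has $\|f(z)\|>\epsilon$ and $\|f\|_\epsilon\le\epsilon$, append $z$ to $\mathcal L_\epsilon$, play it $\lceil\tau/\epsilon^2\rceil$ times and store its mean outcome. Screening fits within the task, since it uses at most
$$\sum_{\epsilon\ge r(n)/n}\frac{2K\tau}{\epsilon^2}\le\frac{8K\tau n^2}{3r(n)^2}\le n$$
steps.

Once $z$ is processed, $\|f\|_\epsilon\le\epsilon$ implies $\|f(z)\|\le\epsilon$. The class is closed under shrinking toward zero, so $\|f(z)\|\le\epsilon+\|f\|_\epsilon$ for all $f\in\mathcal F$. Let $f|_\epsilon$ stack the values of $f$ on the list. Then
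$$\sup_{f\in\mathcal F}\ \min_{\|y\|\le1}\big[\langle v,f(z)\rangle-\langle y,f|_\epsilon\rangle\big]\le\epsilon .$$
By the finite-dimensional minimax theorem and symmetry, a single $y$ with $\|y\|\le1$ makes the bracket at most $\epsilon$ in absolute value for every $f$.

Estimate the reward of $z$ by $\langle y,\bar Y\rangle+b(z)$, where $\bar Y$ stacks the stored means of this level. At the end of the level, keep the arms whose estimates are within $4\epsilon$ of the largest.

**Accuracy.** Generate the noise of each level independently in advance. The task sequence is fixed, so the arms entering level $\epsilon$ in every task depend only on the noise of coarser levels. The same is then true of $\mathcal L_\epsilon$ and of the vectors $y$. Conditionally on that noise, each estimate is Gaussian with bias at most $\epsilon$ and variance at most $\epsilon^2/\tau$.

There are at most $KLT$ estimates. Except with probability $2KLT\exp(-\tau/2)=1/(2T)$, each is accurate to $2\epsilon$ at its level. On this event an optimal arm always survives, and the survivors of level $\epsilon$ have gap at most $8\epsilon$. Arms entering level $\epsilon$ thus have gap at most $16\epsilon$, and each new list entry costs regret at most $32\tau/\epsilon$.

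**Remaining steps.** Fix an algorithm with worst-case global regret at most $G^\circ(T)+1$, and run one copy of it across all tasks. Present each step not used for screening as a task of length one whose actions are the survivors. Conditionally on the screening noise, this is a fixed sequence, which can be padded to length $T$ with single-action tasks. The expected regret of these steps against the best survivors is therefore at most $G^\circ(T)+1$.

**Local regret.** On the accuracy event, screening costs at most $64K\tau n/r(n)\le22r(n)$. The final survivors have gap at most $16r(n)/n$, which also holds if no level is visited. The failure event adds at most $1\le r(n)$, for a total of $39r(n)$.

**Global regret.** Shrinking each witness $f$ until $\|f(z)\|\le2\epsilon$ shows that $\mathcal L_\epsilon$ satisfies Definition 3 with $f_0=0$. Only tasks of length at least $n_r(\epsilon)$ reach level $\epsilon$, and each adds at most $K$ entries. Hence
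$$|\mathcal L_\epsilon|\le\min\{d(\epsilon),K\lfloor T/n_r(\epsilon)\rfloor\}.$$
At most $L$ levels are used, so screening costs at most $32K\tau L\,\Phi_r(T)$ in total. Adding the remaining steps and the failure event completes the proof. $\square$

## E Proof of Theorem 5

Use the rates (2) for (a) and $\kappa_T$ for (b), with $r(n)=C\sqrt n$ and with $32K$ in place of $K$. We supply replacements for Lemmas 1–4.

**Estimation.** Let $w_t(f)$ be proportional to the square root of the likelihood, and define $\mathcal F_t$ as before. Let $\hat f_t$ be the mixture over $\mathcal F_t$ with weights proportional to $w_t$. Define $e_t$, $\bar e_t$ and $u_t$ using $H$.

The factor in (5) becomes $1-H^2\le\exp(-H^2/8)$. Since $w_t(\mathcal F_t)\ge1-\delta$, convexity of $H^2$ gives $e_t\le\bar e_t/(1-\delta)$. Lemma 2 therefore holds with the same proof. Convexity also gives $H(\hat f_t(z),f^\star(z))\le u_t(z)$.

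**Design.** Put $o_t(f)=\max_zR_t(f,z)-\max_zR_t(\hat f_t,z)$. Set $\chi_t(\epsilon)=1$, and explore at scale $\epsilon$, exactly when some $f\in\mathcal F_t$ has $o_t(f)>\epsilon$.

Take $\nu$ from (4) with $\hat f=\hat f_t$ and $\eta=\epsilon/4$. Let $g=\hat g_t(\nu)$ and $\sigma_f^2=\mathbb E_\nu H^2(f,\hat f_t)$. The mean rewards of $\nu$ under $f$ and $\hat f_t$ differ by at most $2\sigma_f\le\eta+\sigma_f^2/\eta$. Hence (4) gives
$$o_t(f)+g\le2\eta+2K\sigma_f^2/\eta .$$
If $o_t(f)>\epsilon$, it follows that $\sigma_f^2\ge\epsilon(\epsilon+g)/(16K)$.

Let $\nu_{t,\epsilon}$ give weight $\epsilon/(\epsilon+g)$ to $\nu$ and the rest to a decision with $\hat g_t=0$. Then $\hat g_t(\nu_{t,\epsilon})\le\epsilon$, and

$$o_t(f)>\epsilon\quad\Longrightarrow\quad\mathbb E_{\nu_{t,\epsilon}}H^2(f,\hat f_t)\ge\frac{\epsilon^2}{16K}.\tag{8}$$

**Regret on a set.** The first term of (6) equals $o_t(f^\star)$. If it lies in $(\epsilon,2\epsilon]$, then $\chi_t(\epsilon)=1$, and (8) gives $p_t(\epsilon)\,\epsilon\,o_t(f^\star)\le32Ke_t$. Lemma 3 thus holds with $32K$ in place of $K$ and $2\sqrt{\beta n}$ in place of $\sqrt{\beta n}$.

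**Cost of exploration.** For $f\in\mathcal F_t$ we have $H(f,\hat f_t)\le2u_t$. By (8), $\chi_t(\epsilon)=1$ implies $\epsilon^2\le64K\,\mathbb E_{\nu_{t,\epsilon}}u_t^2$. Item 4 of Lemma 2 then gives
$$\sum_{t,\epsilon}\epsilon^2p_t(\epsilon)\chi_t(\epsilon)\le64K\sum_t\mathbb E_{q_t}u_t^2\le64K(20\beta L\bar d+1),$$
where the final 1 accounts for points with $u_t\le2^{-L}$.

By the first inequality of (7), any rates $p'_t$ as in Lemma 4 satisfy $\sum_{t\in I}\sum_\epsilon p'_t(\epsilon)\le8LK\beta n/C^2$. The Cauchy–Schwarz inequality now yields
$$\sum_{t\in I}\sum_\epsilon\epsilon\,p'_t(\epsilon)\chi_t(\epsilon)=O\big(K\beta L\sqrt{\bar dn}/C\big).$$
Using this bound in place of Lemma 4 in Appendices B.4 and C proves (a) and (b). $\square$
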